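# The Price of Ignoring the Context: Sharp Limits of Regret Bound Balancing with Two Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bound balancing competes with every base learner whose candidate regret bound holds, even if that learner's model is wrong. We determine the cost of this guarantee in a basic contextual problem: two actions, i.i.d. Gaussian contexts in dimension $d$, and a choice between a context-free learner and a linear one. Balancing has regret $\tilde O(\sqrt T)$ whenever one action is best for all contexts, and $\tilde O(d\sqrt T)$ on linear instances. For $d^2\le T\le \mathrm{poly}(d)$, we prove that the best second bound compatible with the first is
$$d\sqrt T\,\exp\big(-(2+o(1))\sqrt{\ln d}\big).$$
Balancing can therefore be improved by more than any polylogarithmic factor, but by no power of $d$. The lower bound applies to all algorithms, including those that inspect the context before deciding whether to explore. Both bounds extend along the trade-off curve between the two regrets.

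## 1 Introduction

A context can affect the rewards of a bandit problem without affecting which action is best. A treatment may help some patients more than others and still be the right choice for all of them. In that case a learner that ignores the context has a wrong model, but its regret is small and independent of the dimension.

Pacchiano, Dann, Gentile and Bartlett (2020), henceforth PDGB, list the decision whether to use the context among their motivating examples. Their Regret Bound Balancing and Elimination algorithm covers the situation above, because it calls a base learner *well-specified* as soon as the learner's candidate regret bound holds. The cost is that the regret coefficient of the larger learner is squared. With two actions, the $\sqrt{dT}$ regret of a linear learner becomes $d\sqrt T$.

There is reason to hope that this loss is avoidable for Gaussian contexts. Whether linear rewards depend on the context can be tested with a sample size proportional to $\sqrt d$, long before the dependence can be learned.

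We show that almost all of the loss is necessary. There are instances on which one action is always best, and which imitate linear instances where the context matters until the linear model has nearly been learned. We also show that the imitation breaks down slightly earlier, and we identify how much earlier.

## 2 Related Work and our Contribution

Suppose an algorithm is allowed regret $B$ when the simple learner is well-specified. Generic master algorithms then achieve about $dT/B$ on the linear class (Agarwal et al., 2017; Cutkosky et al., 2020, 2021; PDGB for $B\approx\sqrt T$). The data-driven balancing of Pacchiano et al. (2023) retains the squared coefficient.

Methods based on statistical tests do better under a narrower definition of the simple case, in which the mean rewards do not depend on the context at all (Foster et al., 2019; Chatterji et al., 2020; Muthukumar and Krishnamurthy, 2022). The fast optimal-value estimators of Kong et al. (2020) and Lee et al. (2023) assume linear rewards. These results do not cover all instances on which a context-free learner is well-specified. Li and Brunskill (2026) study the related distinction between heterogeneous effects and a benefit from personalization.

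Two lower bounds are closest to ours. Zhu and Nowak (2022), building on Lattimore (2015), prove the bound $dT/B$ for linear bandits with order $d$ actions. Marinov and Zimmert (2021) prove the bound $T\ln|\Pi|/B$ with three actions and specially constructed policy classes $\Pi$. Their full trade-off requires adaptive contexts, or a *proper* algorithm, which selects its policy before seeing the context. For i.i.d. contexts and general algorithms, they rule out certain rates but do not obtain the trade-off.

| Source | Setting | Regret on the larger class |
|---|---|---|
| Generic masters | any well-specified learners | $\tilde O(dT/B)$ |
| Zhu and Nowak | order $d$ actions | $\Omega(dT/B)$ |
| Marinov and Zimmert | adaptive contexts or proper algorithms | $\Omega(T\ln\lvert\Pi\rvert/B)$ |
| Theorem 3.1 | two actions, Gaussian contexts, all algorithms | $(dT/B)\,e^{-(2+o(1))\sqrt{\ln d}}$, upper and lower |

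Several of our ingredients are known.

- The reduction from a regret trade-off to a testing problem follows Lattimore (2015).
- Moment matching in Gaussian lower bounds goes back to Lepski et al. (1999).
- Smoothed Gauss–Hermite quadrature along a hidden direction comes from Diakonikolas et al. (2017). Wu and Yang (2020) use the sub-Gaussianity of this quadrature.
- Our simulation step is a sequential form of the comparison of linear normal experiments (Hansen and Torgersen, 1974).
- Our algorithm uses unbiased polynomial estimators in the manner of Lee et al. (2023), and a margin argument as in Goldenshluger and Zeevi (2013).

### 2.1 Content of the paper

Section 3 states the main result. Section 4 constructs the hard instances, and Section 5 proves the lower bound. Section 6 draws consequences for the guarantees of PDGB. Section 7 gives the matching algorithm. Supporting proofs are in Appendices A and B, and the standard facts (F1)–(F5) are stated in Appendix C.

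## 3 Setup and Assumptions

In round $t=1,\dots,T$, the algorithm observes an independent context $x_t\sim N(0,I_d)$ and picks $a_t\in\{0,1\}$. It receives a reward drawn from a fixed distribution that depends on $(a_t,x_t)$ and has mean $f_{a_t}(x_t)$. We write $f=f_1-f_0$ and
$$\mathsf{Reg}(T)=\sum_{t=1}^T\Big(\max_a f_a(x_t)-f_{a_t}(x_t)\Big).$$
For each fixed action, the reward $r$ at a random context satisfies $\|r\|_p\le4\sqrt p$ for all $p\ge1$. Algorithms may be randomized and know $d$, $T$ and the context distribution.

**Instance classes.** The class $\mathcal S$ consists of the instances with $f\le0$ everywhere or $f\ge0$ everywhere. A single action is then optimal, so context-free UCB is well-specified with a candidate bound $\tilde O(\sqrt n)$. The class $\mathcal L$ consists of the instances with affine $f_0,f_1$ and independent Gaussian noise, possibly of variance zero.

**Notation.** Fix a constant $A$ and assume $d\le T\le d^A$. Put
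$$\ell=\ln T,\qquad L=\sqrt{\ln d},\qquad\text{so that } L^2\le\ell\le AL^2 .$$
All statements hold for $d$ sufficiently large in terms of $A$. Implied constants depend only on $A$, and $\tilde O$ hides powers of $\ell$. Such powers are $e^{O(\sqrt L)}$. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $H_j$ for the orthonormal Hermite polynomials.

**Problem statement.** Consider the algorithms whose expected regret is at most $B$ on every instance in $\mathcal S$. Let $G(B)$ be the infimum, over these algorithms, of the worst-case expected regret on $\mathcal L$.

**Theorem 3.1.** *If $\max\{d,\ \ell^3\sqrt T\}\le B\le\sqrt{dT}\,e^{-2L}$, then*
$$G(B)=\frac{dT}{B}\exp\Big(-2\sqrt{\ln d}\pm O(\ln^{1/4}d)\Big).$$

At the right end of this range, $G(B)$ is already $d^{o(1)}\sqrt{dT}$, nearly the regret of the linear learner alone.

## 4 Hard Instances

We start from a linear instance on which action 1 is better only for contexts far out along a hidden direction. We then alter the mean reward so that action 1 is never better, while preserving its low-degree Hermite coefficients.

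**Lemma 4.1 (A positive imitation of a linear function).** *Let $s\ge2$ be an integer and $b=2\sqrt s+1$. There is a function $h:\mathbb R\to[1,1+4s^2]$ such that*
$$\mathbb E[h(Z)p(Z)]=\mathbb E[(b-Z)p(Z)]$$
*for every polynomial $p$ of degree at most $2s-2$.*

*Proof.* Let $Y$ be the $s$-point Gauss–Hermite variable of (F3), with values $z_i$ and probabilities $\lambda_i$. By (F3),
$$\lambda_ie^{z_i^2}\le\mathbb Ee^{z_iY}\le e^{z_i^2/2},$$
so $\lambda_i\le e^{-z_i^2/2}$. With $\varrho=\sqrt{1-1/s}$, we also have $|z_i|/\varrho\le2\sqrt s$.

The density of $N(\varrho z,1/s)$ with respect to $N(0,1)$ is
$$M(z,v)=\sqrt s\,e^{v^2/2-s(v-\varrho z)^2/2}=\sqrt s\,e^{z^2/2-s(z-\varrho v)^2/2}\le\sqrt s\,e^{z^2/2}.$$
Define
$$h(v)=1+\sum_{i=1}^s\lambda_i\,(2\sqrt s-z_i/\varrho)\,M(z_i,v).$$
Each summand lies in $[0,4s]$, which gives the claimed range.

For an independent standard normal $Z'$,
$$\mathbb E[(h(Z)-1)p(Z)]=\mathbb E\big[(2\sqrt s-Y/\varrho)\,p(\varrho Y+Z'/\sqrt s)\big].$$
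After averaging over $Z'$, the integrand is a polynomial in $Y$ of degree at most $2s-1$. We may therefore replace $Y$ by $Z$. The variable $V=\varrho Z+Z'/\sqrt s$ is standard normal and $\mathbb E[Z\mid V]=\varrho V$. The right side thus equals $\mathbb E[(2\sqrt s-V)p(V)]$. ∎

**Parameters.** Given $d\le B\le\sqrt{dT}e^{-2L}$, set
$$s=\lceil L/2\rceil,\quad k=2s-1,\quad m=\frac{d^{k/(k+1)}}{\ell^7},\quad n=\Big\lceil\frac{64B^2}m\Big\rceil,\quad\sigma=\sqrt{\frac mn}.$$
Take $b$ and $h$ from Lemma 4.1, and let $q=\mathbb P(Z\ge b+1)$. Since $L\le k+1\le L+2$ and $q\ge\varphi(b+2)$,
$$m\ge de^{-L}\ell^{-7},\qquad q\ge e^{-L-O(\sqrt L)}.\tag{1}$$
The range of $B$ then gives
$$d\le n\le qT/4,\qquad n\sigma\ge8B,\qquad \frac m{9B}\le\sigma\le\ell^{-7}.\tag{2}$$

Let $g(v)=b-v-h(v)$ and $\tilde g(v)=g(v)\mathbf 1\{|v|\le\ell\}$. The function $g$ is orthogonal to all polynomials of degree less than $k$, and $|g(v)|\le|v|+2\ell$. Hence, with norms taken under $N(0,1)$,
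$$\|g\|_2\le3\ell,\qquad|\tilde g|\le3\ell,\qquad\|g-\tilde g\|_2\le T^{-4}.\tag{3}$$

**The instances.** For $w\in\mathcal W=\{\pm d^{-1/2}\}^d$, write $v=\langle w,x\rangle$. Action 0 always pays 0. Action 1 pays
$$r=\sigma(v-b)+\xi+\zeta\omega.\tag{4}$$
Here $\xi\sim N(0,1)$, $\zeta\in\{\pm1\}$, and $\omega$ is distributed as $\sqrt{\pi/2}\,|Z|$, so $\mathbb E\omega=1$. These three variables are independent given $x$.

- In $\nu_w^{\mathcal L}$, the sign $\zeta$ is fair. The noise is Gaussian, and $f(x)=\sigma(v-b)$.
- In $\nu_w^{\mathcal S}$, the sign has mean $\sigma g(v)$ when $|v|\le\ell$, so that $f(x)=-\sigma h(v)$. When $|v|>\ell$, action 1 instead pays $-\sigma$. Thus $f\le-\sigma$ everywhere.

By (2) and (3), the sign distributions are valid and both instances satisfy the moment assumption.

The choice of $k$ balances two effects. Matching $k$ coefficients hides the difference until $n\sigma^2\approx de^{-(\ln d)/k}$, but makes action 1 useful on only about an $e^{-k}$ fraction of contexts. The product of these quantities is largest at $k\approx\sqrt{\ln d}$.

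## 5 Regret Analysis

**Theorem 5.1.** *Let $d\le B\le\sqrt{dT}e^{-2L}$. If an algorithm has expected regret at most $B$ on every $\nu^{\mathcal S}_w$, then on some $\nu_w^{\mathcal L}$,*
$$\mathbb E\,\mathsf{Reg}(T)\ge\tfrac3{16}\sigma qT\ge\frac{dT}B\,e^{-2L-O(\sqrt L)}.$$

The difficulty is that the algorithm uses past rewards to choose the contexts at which it explores. We handle this in two steps. Lemma 5.2 shows that a diffuse posterior on $w$ predicts almost no bias in $\zeta$, except at extremely rare contexts. Lemma 5.3 shows that the posterior stays diffuse, even if all the information in the Gaussian part of (4) is revealed in advance.

**Lemma 5.2 (Diffuse posteriors).** *Let $F$ be a probability density with respect to the uniform measure on $\mathcal W$, with $\|F\|_2\le e^{6m\ell^2}$. Let $\gamma=6\ell^5m/d$. With probability at least $1-2T^{-3}$ over $x\sim N(0,I_d)$,*
$$\big|\mathbb E_{w\sim F}\,\tilde g(\langle w,x\rangle)\big|\le\varepsilon:=\ell^2\gamma^{k/2}+1/T.$$

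The proof is in Appendix A.

The *capped* version of an algorithm follows the original, but switches permanently to action 0 in either of two cases:

- It has played action 1 a total of $n$ times.
- The requested play would make $\|\sum_{t:a_t=1}x_tx_t^\top\|$ exceed $9n\ell$.

Let $\mathcal E$ be the event that $\|\sum_{t\in I}x_tx_t^\top\|\le9n\ell$ for all $I\subseteq[T]$ of size $n$. On $\mathcal E$, only the first case can occur. By (F4) with $u=2\sqrt{n\ell}$ and a union bound, $\mathbb P(\mathcal E^c)\le T^ne^{-2n\ell}=o(1)$.

**Lemma 5.3 (Indistinguishability).** *Draw $w$ uniformly from $\mathcal W$. For every capped algorithm, the laws of its history under $\nu_w^{\mathcal S}$ and $\nu_w^{\mathcal L}$, averaged over $w$, are at total variation distance $o(1)$.*

*Proof.* For $\lambda\in\{0,1\}$, let $P^\lambda$ be the experiment in which $w$ is uniform and rewards follow (4), with signs of mean $\lambda\sigma\tilde g(\langle w,x_t\rangle)$. Then $P^0$ is the mixture of the $\nu_w^{\mathcal L}$. Also, $P^1$ is within distance $T\,\mathbb P(|Z|>\ell)=o(1)$ of the mixture of the $\nu_w^{\mathcal S}$. It suffices to compare $P^0$ and $P^1$.

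*Step 1: one Gaussian vector generates all linear observations.* We construct the variables $y_t=\sigma\langle w,x_t\rangle+\xi_t$ as follows. Let $\tau=10m\ell$, draw $U_0\sim N(\tau w,\tau I)$, and initialize $U=U_0$ and $\Lambda=\tau I$. When action 1 is played, put $z=\sigma x_t$ and draw
$$y_t\sim N\big(z^\top\Lambda^{-1}U,\ 1-z^\top\Lambda^{-1}z\big).$$
Then update $U\leftarrow U-y_tz$ and $\Lambda\leftarrow\Lambda-zz^\top$. The cap keeps $\Lambda\succeq m\ell I$ after every update, so the variance above is positive.

We claim that $U\sim N(\Lambda w,\Lambda)$, conditionally on $w$ and all past values of $x,a,y,\omega,\zeta$. This holds initially. If it holds before a play, then $(U,y_t)$ is conditionally Gaussian, with
$$y_t\sim N(\langle z,w\rangle,1),\qquad \operatorname{Cov}(U,y_t)=z.$$
Consequently $U-y_tz$ is independent of $y_t$, with mean $(\Lambda-zz^\top)w$ and covariance $\Lambda-zz^\top$. The other variables are drawn without reference to $U$. This proves the claim, and shows that the $y_t$ have the required joint law.

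Let $\mathcal F_t$ be generated by $U_0$ and the values of $x,a,y,\omega,\zeta$ through round $t$. In this extended history, $w$ enters only through $U_0$ and the signs.

*Step 2: the posterior stays diffuse.* Let $Q$ be the law of the extended history when $U_0\sim N(0,\tau I)$ and the signs are fair. The likelihood ratio of $P^1(\cdot\mid w)$ to $Q$ on $\mathcal F_t$ is
$$\Gamma_t(w)=e^{\langle U_0,w\rangle-\tau/2}\prod_{i\le t:\,a_i=1}\big(1+\zeta_i\sigma\tilde g(\langle w,x_i\rangle)\big).$$
There are at most $n$ factors in the product. Under $Q$, each has conditional second moment at most $1+9\sigma^2\ell^2$. Therefore
$$\mathbb E_Q\Gamma_t(w)^2\le e^{\tau+9m\ell^2}\le e^{10m\ell^2}.$$
The posterior density under $P^1$ is $F_t=\Gamma_t/\mathbb E_w\Gamma_t$, and $\mathbb E_w\Gamma_t=dP^1/dQ$ on $\mathcal F_t$. Hence
$$\mathbb E_{P^1}\|F_t\|_2=\mathbb E_Q\|\Gamma_t\|_2\le e^{5m\ell^2}.$$
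By Markov's inequality, $\|F_t\|_2\le e^{6m\ell^2}$ except with probability $T^{-3}$.

*Step 3: the signs look fair.* Observing $x_t,a_t,y_t,\omega_t$ does not change the posterior $F_{t-1}$. Given these and $\mathcal F_{t-1}$, the sign $\zeta_t$ has mean $\sigma e_t$ under $P^1$, where
$$e_t=\mathbb E_{w\sim F_{t-1}}\tilde g(\langle w,x_t\rangle).$$
Since $x_t$ is independent of $\mathcal F_{t-1}$, Step 2 and Lemma 5.2 give $P^1(|e_t|>\varepsilon)\le3T^{-3}$.

Under $P^0$ the sign is fair. The law of $U_0$ and all other conditional laws agree in the two experiments. A sign of mean $a$ has KL divergence at most $a^2$ from a fair sign, and $|\sigma e_t|\le1$. The chain rule gives
$$\mathrm{KL}(P^1\|P^0)\le\mathbb E_{P^1}\sum_{t:a_t=1}\sigma^2e_t^2\le m\varepsilon^2+3T^{-2}.$$
Finally, $m\gamma^k=(6\ell^5)^k\ell^{-7(k+1)}\le\ell^{-7}$, so $m\varepsilon^2\le2\ell^{-3}+2m/T^2=o(1)$. Pinsker's inequality completes the proof. ∎

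*Proof of Theorem 5.1.* On $\nu_w^{\mathcal S}$, each play of action 1 costs at least $\sigma$. The algorithm, and hence its capped version, reaches $n$ such plays with probability at most $B/(n\sigma)\le1/8$.

By Lemma 5.3, the capped version reaches $n$ plays with probability at most $1/8+o(1)$ under the linear mixture. If it does not and $\mathcal E$ holds, it agrees with the original algorithm throughout.

The number of rounds with $\langle w,x_t\rangle\ge b+1$ is binomial with mean $qT\ge4d$. It is at least $qT/2$ with probability $1-o(1)$. Since $n\le qT/4$, with probability at least $3/4$ the algorithm plays action 0 in at least $qT/4$ of these rounds. Each such play costs at least $\sigma$. The regret averaged over $w$ is thus at least $\frac3{16}\sigma qT$. Now apply (1) and (2). ∎

## 6 Example Applications

In the notation of PDGB, context-free UCB has coefficient $d_1=1$, and a two-action linear learner such as SupLinUCB (Chu et al., 2011) has $d_\star=\sqrt d$. In Sections 6.1 and 6.2, let $T\ge d^2$ and $B=\ell^c\sqrt T$ for a constant $c\ge3$.

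### 6.1 Gap-independent bounds

Theorem 5.4 of PDGB gives $\tilde O(\sqrt T)$ on $\mathcal S$ and $\tilde O(d_\star^2\sqrt T)$ on $\mathcal L$. By Theorem 5.1, the exponent 2 cannot be reduced. This remains true if the master shares data between learners, restarts them, or replaces them altogether.

### 6.2 Gap-dependent bounds

If the misspecified learner loses $\Delta$ per round, Theorem 5.6 of PDGB gives $\tilde O(d_\star\sqrt T+d_\star^4/\Delta)$. On $\nu_w^{\mathcal L}$, every context-free learner loses at least $\Delta=\sigma q$ per round in expectation. Since $\Delta^2T\ge d^{2-o(1)}$, Theorem 5.1 yields
$$\mathbb E\,\mathsf{Reg}(T)\ge\tfrac3{16}\Delta T\ge d_\star^{4-o(1)}/\Delta.$$
Moreover, $\Delta T$ exceeds $d_\star\sqrt T$ by a power of $d$. With the gap condition read in expectation, the exponent 4 is therefore optimal among algorithms with regret $\tilde O(\sqrt T)$ on $\mathcal S$.

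### 6.3 Sublinear regret for growing dimension

Remark 6.2 of PDGB discusses rates of the form $d^\alpha T^{1-\alpha}$ and identifies infinite action sets as an obstacle. Under their definition of well-specification, two actions already exclude these rates.

Suppose the regret on $\mathcal S$ is at most $T^{1-\alpha}\ell^c$, with $\alpha\in(0,1)$, and take $d=B=\lceil T^{1-\alpha}\ell^c\rceil$. Theorem 5.1 forces regret $T^{1-o(1)}$ on $\mathcal L$, whereas $d^\alpha T^{1-\alpha}=\tilde O(T^{1-\alpha^2})$.

In contrast, rates of this form are attainable when the simple case means context-independent rewards (Muthukumar and Krishnamurthy, 2022). Competing with valid regret bounds is thus polynomially harder than competing with correct models.

### 6.4 Finite policy classes

Let $\Pi_1$ contain only action 0, and let $\Pi_2$ add the $2^d$ policies $\mathbf 1\{\langle w,x\rangle>b\}$. These classes contain the optimal policies of our two families. In the range of Theorem 5.1, regret $B$ against $\Pi_1$ forces regret $(\ln|\Pi_2|)^{1-o(1)}T/B$ against $\Pi_2$. For sub-Gaussian rewards, this removes the properness restriction from the stochastic trade-off of Marinov and Zimmert (2021), at a subpolynomial loss.

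## 7 A Matching Algorithm

For any instance, define
$$\mu=\mathbb Ef,\qquad\theta=\mathbb E[f(x)x],\qquad\sigma=\|\theta\|.$$
When $\sigma>0$, also put $u=\theta/\sigma$, $b=|\mu|/\sigma$ and $\alpha_j=\mathbb E[f(x)H_j(\langle u,x\rangle)]$. Thus $\alpha_0=\mu$ and $\alpha_1=\sigma$. From here on, the symbols $\sigma,b,k,m,n$ no longer refer to Section 4.

If $f\le0$, then $\mathbb E[f(x)P(\langle u,x\rangle)^2]\le0$ for every polynomial $P$. A linear $f$ violates this inequality for some $P^2$ of degree about $b^2/2$. The algorithm detects the violation before it can estimate $u$ accurately.

### 7.1 The Sign Test Subroutine

For even $k\ge2$, let $s=k/2$ and $J=\lceil\sqrt s\rceil+1$, and define
$$P_k=J^{-1/2}\sum_{j=s-J+1}^sH_j,\qquad\beta_k=\mathbb E[ZP_k(Z)^2],\qquad m_k=\ell\,d^{k/(k+1)}.$$
By (F1), $\mathbb EP_k(Z)^2=1$ and $\beta_k=\frac2J\sum_{j=s-J+2}^s\sqrt j$. Hence
$$\max\{1,\sqrt{2k}-4\}\le\beta_k\le\sqrt{2k}.\tag{5}$$
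We use degrees up to $K=2\lceil2L\rceil$. Then $\beta_K-1\ge2\sqrt L$, and $d^{2/3}\le m_k\le d$ for $2\le k\le K$.

A *batch* of size $n$ consists of $n$ rounds with uniformly random actions. Each round records $(x,y)$, where $y=2(2a-1)r$. Thus $\mathbb E[y\mid x]=f(x)$ and $\|y\|_p\le8\sqrt p$.

From independent batches $D_0,\dots,D_K$ of size $n$, compute
$$\hat\theta_i=\frac1n\sum_{D_i}yx,\qquad S_j=\frac1n\sum_{D_0}y\,\big\langle\mathbf H_j(x),\hat\theta_1\otimes\dots\otimes\hat\theta_j\big\rangle\quad(0\le j\le K),$$
where $\mathbf H_j$ is the Hermite tensor of (F1). Then $\mathbb ES_0=\mu$, $\mathbb ES_1=\sigma^2$, and in general $\mathbb ES_j=\sigma^j\alpha_j$.

Let $\hat S_j$ be the median of $R=2\lceil12\ell\rceil+1$ independent repetitions, and put $\hat\sigma=\sqrt{\max\{\hat S_1,0\}}$. We say that *test $k$ triggers* if
$$n\hat\sigma^2\ge m_k,\qquad|\hat S_0|\le(\beta_k-\tfrac12)\hat\sigma,\qquad|\hat S_j|\le10^{-k}\hat\sigma^{j+1}\quad(2\le j\le k).\tag{6}$$

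For the analysis, draw the data for all sizes $n=1,2,4,\ldots\le T$ in advance. Let $\mathcal G$ be the event that every $\hat S_j$ is within $2\sqrt{\operatorname{Var}S_j}$ of $\mathbb ES_j$. By Chebyshev's and Hoeffding's inequalities, each median fails with probability at most $e^{-R/8}\le T^{-3}$. So $\mathbb P(\mathcal G)\ge1-T^{-2}$.

### 7.2 Main Algorithm

> **Algorithm 1.** Input: a budget $B_0\ge\sqrt T$. Stop whenever $T$ rounds have elapsed.
>
> 1. For $n=1,2,4,\dots$, compute $\hat S_0,\dots,\hat S_K$ from fresh batches of size $n$.
>    - If some test with even $2\le k\le K$ triggers, set $N=\lceil\sqrt{dT}/\hat\sigma\rceil$ and go to step 2.
>    - Otherwise, if $n|\hat S_0|\ge\ell B_0$, set $N=n$ and go to step 2.
> 2. On a fresh batch of size $N$, let $\hat\mu$ and $\hat\theta$ be the averages of $y$ and $yx$. Define $\hat\pi(x)=\mathbf 1\{\hat\mu+\langle\hat\theta,x\rangle>0\}$.
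> 3. Run UCB on three arms: action 0, action 1, and the policy $\hat\pi$.

**Theorem 7.1.** *Algorithm 1 has expected regret at most $\ell^3B_0$ on $\mathcal S$. Whenever $f$ is affine, its expected regret is at most*
$$\tilde O\big(B_0+\sqrt{dT}\big)+\frac{dT}{B_0}\,e^{-2L+O(\sqrt L)}.$$

The proof rests on two lemmas from Appendix B. Write $\operatorname{gap}(\pi)$ for the expected one-round regret of a policy $\pi$.

**Lemma 7.2 (Sign test).** *On $\mathcal G$, no test triggers on an instance in $\mathcal S$. On $\mathcal G$, if $f$ is affine, $b\le\beta_k-1$ and $n\sigma^2\ge2m_k$, then test $k$ triggers.*

**Lemma 7.3 (Plug-in policy).** *Let $f$ be affine with $\sigma>0$. The better constant action has gap at most $\sigma e^{-b^2/2}$. For fixed $N$, the smallest gap among the three arms of step 3 has expectation*
$$\tilde O\Big(\frac d{N\sigma}e^{-b^2/2}+\frac1T\Big).$$

*Proof of Theorem 7.1.* The expected regret is the expected sum of the gaps of the policies used. Every gap is at most $\mathbb E|f|\le8$, so $\mathcal G^c$ contributes $O(1)$. By (F5), step 3 loses $O(\sqrt{T\ell})$ against its best arm.

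Work on $\mathcal G$, and let $n\le T$ be the last batch size started in step 1. Step 1 lasts $O(KRn)=O(\ell^{3/2}n)$ rounds. At every size $n'\le T$,
$$n'|\hat S_0-\mu|=O(\sqrt T)\le\ell B_0/2.$$
Since the loop did not stop at size $n/2$ (or $n=1$), we have $n|\mu|\le3\ell B_0$. If it stops by the budget rule, we also have $n|\mu|\ge B_0$.

*Instances in $\mathcal S$.* No test triggers, and each exploration round costs $\mathbb E|f|/2=|\mu|/2$. One arm of step 3 is optimal. The total regret is $O(\ell^{5/2}B_0)\le\ell^3B_0$.

*Affine $f$.* We may assume $\sigma>0$, since otherwise the instance is in $\mathcal S$. An exploration round costs at most $|\mu|+\sigma$. If $b\ge1$, then $n\sigma\le3\ell B_0$. If $b<1$, Lemma 7.2 at size $n/2$ gives $n\sigma^2\le4d$, which also holds when $n=1$. In that case $n\sigma\le2\sqrt{dT}$. So step 1 costs $\tilde O(B_0+\sqrt{dT})$, as does step 2 when $N=n$.

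If the horizon ends during step 1, we are done. Otherwise there are three cases.

1. *A test triggers.* By (8) in Appendix B, $\hat\sigma=(1+o(1))\sigma$ and $b\le\sqrt{2K}$. Step 2 costs $\tilde O(\sqrt{dT})$. By Lemma 7.3, the best arm has expected gap $\tilde O(\sqrt{d/T})$.

2. *The budget rule applies and $b>\beta_K-1$.* Then $N\sigma\ge B_0/b$ and $b\ge2\sqrt L$. By Lemma 7.3, the best arm has expected gap
$$\tilde O\Big(\frac d{B_0}be^{-b^2/2}+\frac1T\Big)=\tilde O\Big(\frac d{B_0}e^{-2L}+\frac1T\Big).$$

3. *The budget rule applies and $b\le\beta_K-1$.* Let $k\ge2$ be the smallest even integer with $b\le\beta_k-1$. Minimality and (5) give
$$k+1\le b^2/2+5b+16=b^2/2+O(\sqrt L).$$
Test $k$ did not trigger, so $n\sigma^2<2m_k$. Together with $n\sigma\ge B_0/b$, this gives $\sigma\le2bm_k/B_0$. The better constant action therefore has gap at most
$$\frac{2b\ell d}{B_0}\exp\Big(-\frac{L^2}{k+1}-(k+1)+O(\sqrt L)\Big)\le\frac d{B_0}e^{-2L+O(\sqrt L)},$$
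by the AM–GM inequality.

Multiplying these gaps by $T$ completes the proof. ∎

*Proof of Theorem 3.1.* The lower bound is Theorem 5.1. For the upper bound, use Theorem 7.1 with $B_0=B/\ell^3$. The additive terms are absorbed because $B\le\sqrt{dT}\le(dT/B)e^{-2L}$. ∎

## 8 Conclusions

For two actions and Gaussian contexts, the guarantee of regret bound balancing can be improved by the factor $\exp((2+o(1))\sqrt{\ln d})$ and no further. The gain is asymptotic and uses knowledge of the context distribution, so we do not propose Algorithm 1 as a practical replacement.

Our hard instances in $\mathcal S$ have nonlinear rewards, which the guarantee of PDGB permits. We have not determined the trade-off for general context distributions when the instances with a single optimal action must also be linear.

## A Proofs for the Lower Bound

*Proof of Lemma 5.2.* Put $D=6m\ell^2$, and note that $D\ge\sqrt d$ and $\gamma=\ell^3D/d=o(1)$. Draw $w,w'$ independently from $F$, and let $\rho=\langle w,w'\rangle$.

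*Moments of the overlap.* With $r=\tanh(1/D)$,
$$e^{\pm d\rho/D}=\cosh^d(1/D)\prod_{i=1}^d(1\pm r\,d\,w_iw_i').$$
The expectation of the product is $\sum_I(\pm r)^{|I|}\hat F(I)^2$. By (F2), Hölder's inequality and $\|F\|_1=1$, this is at most
$$\|F\|_{1+r}^2\le\|F\|_2^{4r/(1+r)}\le e^4.$$
Also $\cosh^d(1/D)\le e^{d/(2D^2)}\le e^{1/2}$. Hence $\mathbb Ee^{d|\rho|/D}\le2e^{4.5}\le14^2$, and
$$\mathbb E|\rho|^j\le14^2(jD/d)^j\qquad(j\ge1).$$

Expand $g=\sum_{j\ge k}g_jH_j$, and let $G_j(x)=g_j\,\mathbb E_{w\sim F}H_j(\langle w,x\rangle)$. By (F1), the $G_j$ are mutually orthogonal polynomials of degree at most $j$, with $\|G_j\|_2^2=g_j^2\,\mathbb E\rho^j$. Put $J=\lceil\ell\rceil$.

*Low degrees.* By (F2) and (3),
$$\Big\|\sum_{k\le j<J}G_j\Big\|_\ell\le\sum_{k\le j<J}42\ell\,(\ell jD/d)^{j/2}\le84\ell\gamma^{k/2}.$$
Apply Markov's inequality to the $\ell$-th power. Except with probability $T^{-3}$, this sum has absolute value at most $84e^3\ell\gamma^{k/2}\le\ell^2\gamma^{k/2}$.

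*High degrees and truncation.* Since $|\rho|\le1$ and $\gamma=o(1)$,
$$\Big\|\sum_{j\ge J}G_j\Big\|_2^2\le9\ell^2\,\mathbb E|\rho|^J\le9\ell^2\,14^2\gamma^\ell\le T^{-8}.$$
By Jensen's inequality and (3), replacing $g$ by $\tilde g$ changes the average over $F$ by at most $T^{-4}$ in $L_2$. By Markov's inequality, these two errors together exceed $1/T$ with probability at most $4T^{-6}$. ∎

## B Proofs for the Algorithm

### B.1 The sign test (proof of Lemma 7.2)

*Variance bound.* Let $\Phi_j=\mathbb E[f(x)\mathbf H_j(x)]$ and $\kappa=500$. We first show
$$\operatorname{Var}S_j\le\frac{\kappa3^j}n\Big(\sigma^2+\frac{\kappa d}n\Big)^j+\frac{j\kappa}n\|\Phi_j\|^2\Big(\sigma^2+\frac\kappa n\Big)^{j-1}.\tag{7}$$
Since $\|y\|_4^2\le256$, Cauchy–Schwarz gives $\operatorname{Cov}(\hat\theta_i)\preceq\kappa I/n$.

Condition on the $\hat\theta_i$. By Cauchy–Schwarz, (F1) and (F2), the conditional variance of $S_j$ is at most $\frac{256}n3^j\prod_{i=1}^j\|\hat\theta_i\|^2$. Its expectation is at most the first term of (7).

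The conditional mean is $\langle\Phi_j,\hat\theta_1\otimes\dots\otimes\hat\theta_j\rangle$. With $\Sigma=\mathbb E\hat\theta_1\hat\theta_1^\top$, its variance is
$$\big\langle\Phi_j,\big(\Sigma^{\otimes j}-(\theta\theta^\top)^{\otimes j}\big)\Phi_j\big\rangle.$$
Telescoping the difference of tensor powers gives the second term.

*The first two statistics.* Write $m=n\sigma^2$. Since $\Phi_1=\theta$, (7) implies that on $\mathcal G$,
$$|\hat S_0-\mu|=O(n^{-1/2}),\qquad|n\hat\sigma^2-m|=O(\sqrt{m+d}).$$
Recall that $m_k\ge d^{2/3}$. If either $m$ or $n\hat\sigma^2$ is at least $m_k$, it follows that
$$m\ge m_k/2,\qquad\hat\sigma=(1+O(d^{-1/6}))\sigma,\qquad|\hat S_0-\mu|=o(\sigma).\tag{8}$$
In particular, $\hat\sigma^{j+1}=(1+o(1))\sigma^{j+1}$ uniformly over $j\le K$.

*The higher statistics.* Suppose that $m\ge m_k/2$ and
$$\|\Phi_j\|\le15\,\ell^{j/2}\beta_k\sigma\qquad(2\le j\le k).\tag{9}$$
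Then (7) gives
$$\frac{\operatorname{Var}S_j}{\sigma^{2j+2}}\le\frac{2\kappa}{m_k}\Big(\frac{9\kappa d}{m_k}\Big)^k+\frac{e^{O(L\ln\ell)}}{d^{2/3}}=\frac{2\kappa(9\kappa)^k}{\ell^{k+1}}+d^{-2/3+o(1)}.$$
This is $o(100^{-k})$ uniformly over $k\le K$. On $\mathcal G$, therefore,
$$|\hat S_j-\sigma^j\alpha_j|\le\tfrac12\,10^{-k}\sigma^{j+1}\qquad(2\le j\le k).\tag{10}$$

*Affine $f$.* Here $\Phi_j=0$ and $\alpha_j=0$ for $j\ge2$. If $m\ge2m_k$ and $|\mu|\le(\beta_k-1)\sigma$, then (8) and (10) give all the conditions in (6).

*Instances in $\mathcal S$.* Suppose that test $k$ triggers. By (6) and (8), $|\mu|\le(\beta_k-0.4)\sigma$.

We verify (9). Let $W=\langle\mathbf H_j,E\rangle$ for a tensor $E$ of unit norm. Hölder's inequality and (F2) give
$$|\mathbb E[fW]|\le\|W\|_\ell\,\|f\|_{\ell/(\ell-1)}\le\ell^{j/2}\|f\|_1^{1-2/\ell}\|f\|_2^{2/\ell}.$$
Because $f$ has one sign, $\|f\|_1=|\mu|\le\beta_k\sigma$. Also $\|f\|_2\le12$ and $\beta_k\sigma\ge\sqrt{m/n}\ge1/T$. The right side is thus at most $2e^2\ell^{j/2}\beta_k\sigma$, which proves (9).

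Now (6) and (10) give $|\alpha_j|\le2\cdot10^{-k}\sigma$ for $2\le j\le k$. Replacing $f$ by $-f$ preserves $|\mu|$, $\sigma$ and every $|\alpha_j|$, so we may assume $f\le0$.

Expand $P_k^2=\sum_{j\le k}c_jH_j$. Then $c_0=1$, $c_1=\beta_k$, and $|c_j|\le\|P_k\|_4^2\le3^{k/2}$. Hence
$$0\ge\mathbb E\big[f(x)P_k(\langle u,x\rangle)^2\big]=\mu+\beta_k\sigma+\sum_{j=2}^kc_j\alpha_j\ge\big(0.4-2k\,3^{k/2}10^{-k}\big)\sigma>0,$$
a contradiction. ∎

### B.2 The plug-in policy (proof of Lemma 7.3)

The bound $\mathbb P(Z\ge b)\ge b\varphi(b)/(1+b^2)$ shows that the better constant action has gap
$$\sigma\,\mathbb E(Z-b)_+\le\frac{\sigma\varphi(b)}{1+b^2}.\tag{11}$$

The variables $y$ and $yx_i$ are sub-exponential with a universal parameter. By Bernstein's inequality, all coordinates of $(\hat\mu,\hat\theta)$ have error $O(\ell/\sqrt N)$, except with probability $O(T^{-2})$. For a fresh context, it follows that
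$$|\hat\mu+\langle\hat\theta,x\rangle-f(x)|\le\eta:=\ell^2\sqrt{d/N},$$
again except with probability $O(T^{-2})$.

Outside this exceptional event, $\hat\pi$ errs only when $|f(x)|\le\eta$. Using Cauchy–Schwarz on the exceptional event,
$$\mathbb E\operatorname{gap}(\hat\pi)\le\eta\,\mathbb P(|f|\le\eta)+O(1/T)\le\frac{2\eta^2}\sigma\varphi(b)e^{b\eta/\sigma}+O(1/T).$$
If $(1+b)\eta\le\sigma$, this is $O(\eta^2\varphi(b)/\sigma+1/T)$. Otherwise $\sigma^2\le2(1+b^2)\eta^2$, and (11) is at most $2\eta^2\varphi(b)/\sigma$. ∎

## C Ancillary Technical Lemmas

**(F1) Hermite polynomials** (O'Donnell, 2014, Chapter 11). We have $zH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$. For unit vectors $u,u'$ and $x\sim N(0,I_d)$,
$$\mathbb E\,H_i(\langle u,x\rangle)H_j(\langle u',x\rangle)=\mathbf 1\{i=j\}\langle u,u'\rangle^j.$$
The symmetric tensor $\mathbf H_j(x)$ is defined by $\langle\mathbf H_j(x),u^{\otimes j}\rangle=H_j(\langle u,x\rangle)$ for all unit $u$. The tensors $u^{\otimes j}$ span the symmetric tensors, so $\mathbb E\langle\mathbf H_j(x),E\rangle^2\le\|E\|^2$ for every tensor $E$, in Frobenius norm.

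**(F2) Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). A polynomial $W$ of degree at most $j$ in Gaussian variables satisfies $\|W\|_p\le(p-1)^{j/2}\|W\|_2$ for $p\ge2$. A function $F$ on the Boolean cube with Fourier coefficients $\hat F(I)$ satisfies $\sum_Ir^{|I|}\hat F(I)^2\le\|F\|_{1+r}^2$ for $r\in[0,1]$.

**(F3) Gauss–Hermite quadrature** (see Wu and Yang, 2020). There is a random variable $Y$, supported on the $s$ zeros of $H_s$, whose first $2s-1$ moments equal those of $Z$. It satisfies $|Y|\le2\sqrt{s-1}$ and $\mathbb Ee^{tY}\le e^{t^2/2}$ for all real $t$.

The first bound holds because the zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{s-1}$. For the second, the $2s$-th derivative of $e^{tz}$ is nonnegative, so $e^{tz}$ dominates its Hermite interpolant of degree at most $2s-1$ at these zeros.

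**(F4) Gaussian matrices** (Davidson and Szarek, 2001). An $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt d+u$, except with probability $e^{-u^2/2}$.

**(F5) UCB** (Lattimore and Szepesvári, 2020, Chapter 7). Consider three arms with i.i.d. rewards whose means and sub-Gaussian parameters are bounded by a known constant. Over at most $T$ rounds, UCB has expected regret $O(\sqrt{T\ln T})$.
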